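# The Price of Equal Durations for Soft Updates in Restricted Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider soft updates, which lower the age of information gradually during meetings between a provider and a receiver, when the meetings must fall inside prescribed time windows. Without windows, Bastopcu and Ulukus showed that $N$ meetings of equal duration are optimal for both exponentially and linearly decaying age. They left the case with windows open. We determine how much of their structure survives, assuming that the total meeting time is limited to a fixed fraction $\rho<1$ of the session. For exponential decay, the best policy with a fixed number $d$ of distinct durations loses a worst-case factor $\Theta(N^{1/(d+1)})$. For linear decay with slope $\alpha$ and $\rho\ge 1/(\alpha+1)$, it loses $\Theta(N/d)$. We also allow a common duration to be shortened in windows that cannot hold it. Under the same assumptions, the loss then becomes constant for exponential decay. For linear decay, it becomes $\Theta(\sqrt N)$ if $\alpha\ge1$ and $\Theta(N/\log^2N)$ if $\alpha<1$. In both models, exact optimization is NP-hard, while a $(1+\epsilon)$-optimal policy can be found in time polynomial in $N$, $1/\epsilon$ and the input length.

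## I. Introduction

We consider a provider and a receiver who can meet only at certain times, such as the free periods that their calendars share. The age at the receiver falls gradually while they meet. Over a session of length $T$, they may meet at most $N$ times, for a total of at most $T_c$ time units.

Most of the literature on age of information studies hard updates, which reduce the age in a jump [2]. This includes work on finite horizons with limited numbers of updates [3], [4], and on intermittent update opportunities [5]. Soft updates were introduced by Bastopcu and Ulukus [1], who treated exponential and linear decay and found that dividing $T_c$ equally among the $N$ meetings is optimal in both. They closed by proposing the problem with restricted meeting intervals, for which they gave two numerical examples. We know of no later analysis of it.

The closest problem outside this literature is capacitated lot sizing. It is NP-hard [6], has approximation schemes [7], and has been studied with restricted production policies [8]. Those results use period-dependent demands and costs as inputs. Here the aging rate and the cost never change, and only the calendar varies.

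In this paper, we measure the worst-case ratio between the best age within a class of simple policies and the optimal age. We call this ratio the *price* of the class. The first class uses at most $d$ distinct durations, so that $d=1$ is the structure found in [1]. The second class consists of *capped* policies, in which all meetings have a common duration, except that a meeting in a shorter window fills that window.

We assume throughout that $T_c\le\rho T$ for a fixed $\rho<1$, and we show that the prices are as follows.

| Policy class | Exponential decay | Linear decay, $\rho\ge 1/(\alpha+1)$ |
|---|---|---|
| Equal durations | $\Theta(\sqrt N)$ | $\Theta(N)$ |
| $d$ durations | $\Theta(N^{1/(d+1)})$ for fixed $d$ | $\Theta(N/d)$ for $d\le N$ |
| Capped | $\Theta(1)$ | $\Theta(\sqrt N)$ if $\alpha\ge1$; $\Theta(N/\log^2N)$ if $\alpha<1$ |

Thus, windows separate two models that share the same optimal durations in [1]. A bounded price requires $\Theta(\log N)$ distinct durations in the first model and $\Theta(N)$ in the second.

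Finally, we show that the closed forms of [1] have no efficiently computable counterpart unless P = NP, and we give an approximation scheme. We borrow three standard ideas: rounding to a geometric grid, as in [9]; encoding a subset sum in a convex penalty, as in [10]; and rounding the states of a dynamic program, as in [11].

## II. System Model and the Problem

The age $a(t)$ starts at $a(0)=0$ and grows with unit slope outside the update periods. During an update period, $da/dt=-\alpha a$ in the exponential model. In the linear model, $da/dt=-\alpha$ until the age reaches zero, where it stays for the rest of the period. We write $\beta=\alpha+1$.

An instance consists of $T$, $N$, $T_c>0$, and finitely many disjoint closed intervals in $[0,T]$, called *windows*. A policy consists of at most $N$ non-overlapping update periods, each inside a window, with total length at most $T_c$. Periods may share a window and may be back to back.

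Let $E$ be the union of the periods, and let $U(s,t)=|E\cap[s,t]|$. We call the times outside $E$ *aging times*. In the exponential model,
$$a(t)=\int_{[0,t]\setminus E}e^{-\alpha U(s,t)}\,ds. \tag{1}$$
In the linear model, the usual workload formula for a fluid queue gives
$$a(t)=\max_{0\le s\le t}\big(t-s-\beta U(s,t)\big). \tag{2}$$
These formulas apply to any finite union of intervals $E$, feasible or not. They show that enlarging $E$ never increases the age.

We minimize the total age $A=A(E)=\int_0^Ta(t)\,dt$. By compactness, an optimal policy $E^*$ exists. We denote its total age by $A^*$.

A policy is *capped* if, for some cap $c>0$, each period in a window $W$ has length $\min(c,|W|)$. Let $P_{\rm cap}(N)$ be the supremum, over instances with $N$ meetings and $T_c\le\rho T$, of the infimum of $A/A^*$ over capped policies. Define $P_d(N)$ in the same way for policies with at most $d$ distinct durations. The cap and the durations may depend on the instance. Implicit constants depend only on $\alpha$ and $\rho$, unless $d$ is said to be fixed.

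The restriction $\rho<1$ is needed. Take $N=2$, $T=T_c=3$, and windows $[0,1]$ and $[1+\epsilon,3]$. Then $A^*\to0$ as $\epsilon\to0$, while equal durations leave at least one unit of aging time.

The following lemma collects the basic lower bounds on the age.

**Lemma 1.** *In both models, $A\ge a(t)^2/2$ for every $t$, and $A^*\ge(1-\rho)^2T^2/(2N+2)$. In the exponential model with $\alpha=1$, we also have $A^*\ge(1-\rho)^2\min(T,T^2)/8$.*

**Proof:** The first bound holds because the age starts at zero and has slope at most one. For the second, there are at most $N+1$ aging periods, of total length at least $(1-\rho)T$. One of length $s$ contributes at least $s^2/2$, and we apply the Cauchy–Schwarz inequality. For the third, $a(T)=T-|E|-\int_Ea(t)\,dt$ gives $(1-\rho)T\le\sqrt{2A}+A$. One of the two terms on the right is therefore at least $(1-\rho)T/2$. ∎

Since $A\le T^2/2$, even the policy that never updates loses only a factor $O(N)$.

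In the complexity statements, $\alpha$ and $\rho$ are fixed rationals, and the inputs are rationals written in binary. Hardness refers to deciding whether $A^*$ is at most a given rational.

## III. Exponentially Decaying Age Model

By rescaling time, we take $\alpha=1$. Suppose that $S_1,S_2,\dots$ are disjoint sets of aging times, and that any two times in the same set are separated by at most one unit of update time. Integrating (1) over the pairs $s<t$ that lie in a common set gives
$$A\ge\frac1{2e}\sum_i|S_i|^2. \tag{3}$$

### A. The Price of Few Durations and of Capped Durations

First, we construct a calendar with more time scales than the policy has durations.

**Lemma 2.** *For the exponential model and every integer $K$ with $d<K\le N$,*
$$P_d(N)\ge\frac1{24e}\Big(1-\frac dK\Big)^2\Big\lfloor\frac NK\Big\rfloor^{1/K}.$$

**Proof:** Let $k=\lfloor N/K\rfloor$ and $R=k^{1/K}$. For $j=0,\dots,K-1$, let $q_j=R^{-j}$ and $g_j=\sqrt{q_j}/\rho$. The session consists of regions $0,\dots,K-1$ in this order. Region $j$ consists of $k$ copies of a forbidden gap of length $g_j$ followed by a window of length $q_j$. Let $T_c$ be the total window length. Since $q_j\le\rho g_j$, we have $T_c\le\rho T$.

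Fill every window, and put $H_j=2g_j/q_j$. We have $H_je^{-q_j}\le H_j(1-q_j/2)=H_j-g_j$, and $H_j-g_j$ is non-decreasing in $j$. By induction over the windows, the age in region $j$ is at most $H_j$. Hence,
$$A^*\le\sum_j2kg_jH_j=\frac{4Kk}{\rho^2}. \tag{4}$$

Now consider a policy with $d$ durations. There are $K-d$ indices $j$ for which no duration lies in $(q_j/R,q_j]$. If such a region contains $n_j$ periods, its update time is at most $n_jq_j/R$.

Classify the aging times of this region by the integer part of the update time used since the region began. There are at most $1+n_jq_j/R$ classes, of total measure at least $kg_j$. Since $R/q_j\le k$, the region contributes at least
$$\frac{(kg_j)^2}{2e(1+n_jq_j/R)}\ge\frac{k^2R}{2e\rho^2(k+n_j)}$$
to (3). Over these $K-d$ regions, $\sum(k+n_j)\le Kk+N\le3Kk$. The Cauchy–Schwarz inequality gives $A\ge(K-d)^2kR/(6e\rho^2K)$, and we divide by (4). ∎

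Next, we show that shrinking the update periods by a factor $R$ costs only a factor $O(R)$, even if many periods are also dropped.

**Lemma 3.** *Let $E$ be a union of at most $3N$ non-overlapping intervals, called pieces, each of length at most $2T/N$. Suppose that $A(E)\le A^*$, where $E$ need not be feasible. Split the pieces into consecutive triples, the last possibly incomplete, and mark a longest piece in each. Let $R\ge1$. If $E'$ contains at least*
$$\frac{\min(p,1)}R-\frac1N$$
*time units from each marked piece of length $p$, then $A(E')=O(R)A^*$.*

**Proof:** Give a piece of length $p$ the weight $\min(p,1)$. Scan the triples in order, and close a group as soon as its weight reaches $6R$. Cutting the session at the ends of the closed groups gives intervals $I_1,I_2,\dots$, each of weight at most $6R+3\le9R$. The marked pieces of a closed group have weight at least $2R$, and there are at most $N$ of them. Thus, $E'$ has at least one unit of update time in every $I_k$ except possibly the last.

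Let $z_k$ be the age under $E'$ at the end of $I_k$, with $z_0=0$. For a closed group, $z_k\le z_{k-1}/e+|I_k|$. Therefore,
$$A(E')\le\sum_k|I_k|\big(z_{k-1}+|I_k|\big)\le\sum_k|I_k|^2+\sum_{i\ge1}e^{1-i}\sum_{k>i}|I_k||I_{k-i}|\le3\sum_k|I_k|^2. \tag{5}$$

Write $|I_k|=L_k+G_k$, where $L_k=|E\cap I_k|$. The length of a piece is at most $1+2T/N$ times its weight, so $L_k\le\min\big(T,9R(1+2T/N)\big)$. By Lemma 1,
$$\sum_kL_k^2\le T\max_kL_k\le9R\Big(\min(T,T^2)+\frac{2T^2}N\Big)=O(R)A^*.$$

To bound $G_k$, classify each time in $I_k\setminus E$ by the integer part of the weight that precedes it in $I_k$. There are at most $10R$ classes. The pieces between two times of one class have total weight below one, and hence total length below one. By (3) and the Cauchy–Schwarz inequality, $\sum_kG_k^2\le20eR\,A(E)$. Substituting both bounds into (5) proves the lemma. ∎

This lemma gives both upper bounds for the exponential model.

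**Lemma 4.** *For the exponential model, $P_d(N)=O(N^{1/(d+1)})$ uniformly in $d$, and $P_{\rm cap}(N)=O(1)$. The latter is achieved with the cap $T_c/N$.*

**Proof:** Let $R=N^{1/(d+1)}$. Cut $E^*$ at the multiples of $T/N$, which gives at most $2N$ pieces. In each marked piece, place one period whose length is the largest of $R^{-1},\dots,R^{-d}$ that fits. This length is at least $\min(p,1)/R$. If none fits, then $p/R<1/N$, and we place no period. The result is feasible, and Lemma 3 gives the first claim.

For the second claim, let $c=T_c/N$. A window shorter than $c$ forms one cell. Divide every other window $W$ into $\lfloor|W|/c\rfloor$ equal cells, whose length lies in $[c,2c)$. A period of length $c_i$ overlaps at most $2+c_i/c$ cells, so $E^*$ overlaps at most $3N$ cells. Take these cells as the pieces. Their union covers $E^*$, so its total age is at most $A^*$.

In each marked cell of length $p$, place a period of length $\min(c,p)\ge p/2$. This policy is capped and feasible, and Lemma 3 applies with $R=2$. ∎

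### B. Hardness with Identical Windows

The calendar in Lemma 2 has windows of different lengths. The next lemma shows that exact optimization is hard even when all windows are identical and any one of them can hold the entire budget.

**Lemma 5.** *For the exponential model, the problem is NP-hard, even if every window has length $T_c$.*

**Proof:** We reduce from Subset Sum, which is NP-complete [12]. We are given positive integers $w_1,\dots,w_n$ with sum $\sigma$, and we ask whether some subset sums to a given integer $B\in[1,\sigma]$. Set
$$N=3n+1,\qquad\eta=\frac1{4N},\qquad\delta=\frac{\eta^3}{20\sigma},\qquad T_c=N\Big\lceil\log_2\frac{100N^3}{\delta^2}\Big\rceil,$$
$$\lambda=\big((1-\eta^2)^{2n}e^{\delta B-T_c}\big)^{1/N},\qquad g=\frac{\lambda\delta^2}{3N}.$$
Then $e^{-T_c/N}/2\le\lambda\le e^{-T_c/N}\le\delta^2/(100N^3)$.

*Step 1: A problem with point windows.* We will specify a finite set of allowed points in $[0,N+1]$. One chooses $N$ of them, which cut this interval into gaps $s_1,\dots,s_{N+1}$. One also chooses $c_1,\dots,c_N\ge0$ with $\sum c_i\le T_c$. The cost is
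$$F=\frac12\sum_is_i^2+\sum_{i<k}s_is_k\,e^{-(c_i+\dots+c_{k-1})}. \tag{6}$$
Since $\sum s_i=N+1$, the first term equals $\frac{N+1}2+\frac12\sum(s_i-1)^2$.

To define the points, let
$$q_j=\eta^2-\lambda\delta w_j\in[0.99\eta^2,\eta^2],\qquad r_j=(1-\eta^2)(e^{\delta w_j/2}-1)-\lambda\delta w_j\in[0,\eta^3/20].$$
On $[0,\eta/10]$, the function $h(q_j-h^2)$ has derivative at least $0.96\eta^2$. It therefore equals $r_j$ at a unique $h_j$. Put
$$x_j=\tfrac12\Big(\sqrt{4q_j-3h_j^2}+h_j\Big),\qquad y_j=\tfrac12\Big(\sqrt{4q_j-3h_j^2}-h_j\Big).$$
Both numbers lie in $[0.9\eta,1.1\eta]$, and
$$x_j^2-x_jy_j+y_j^2=q_j,\qquad x_jy_j(x_j-y_j)=r_j. \tag{7}$$
The allowed points are $1,4,\dots,3n+1$, together with the following four points for each $j$:
$$3j-1-\eta,\qquad3j-1+x_j,\qquad3j-\eta,\qquad3j+y_j.$$

*Step 2: Regular choices.* Suppose that one point is chosen near each of $1,\dots,N$. If the points near $3j-1$ and $3j$ have offsets $x$ and $y$, the three gaps in $[3j-2,3j+1]$ are $1+x$, $1+y-x$ and $1-y$. They contribute $x^2-xy+y^2$ to $\frac12\sum(s_i-1)^2$, and their product is
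$$1-(x^2-xy+y^2)+xy(x-y).$$

Call the choice *regular* if, for every $j$, the offsets are $(-\eta,-\eta)$ or $(x_j,y_j)$. Let $C$ be the sum of the $w_j$ over the indices of the second kind. By (7) and $s_1=s_{N+1}=1$,
$$\frac12\sum_is_i^2=\frac{N+1}2+n\eta^2-\lambda\delta C,\qquad\prod_{i=1}^Ns_is_{i+1}=(1-\eta^2)^{2n}e^{\delta C}. \tag{8}$$

In the second sum of (6), keep only the terms with $k=i+1$, and apply the arithmetic–geometric mean inequality. With $v=\delta(C-B)/N$, we obtain
$$F\ge F_0+N\lambda(e^v-1-v),\qquad F_0=\frac{N+1}2+n\eta^2+\lambda(N-\delta B).$$
Since $|v|\le1$, we have $e^v-1-v\ge v^2/3$. Hence, $F\ge F_0+g$ whenever $C\ne B$.

If $C=B$, define $c_i$ by $e^{-c_i}=\lambda/(s_is_{i+1})\le2\lambda$. These numbers are positive and, by (8), sum to $T_c$. The terms that we kept then give exactly $F_0$. The omitted terms sum to at most $2(N+1)^2\lambda^2\le g/4$.

*Step 3: Other choices.* If two chosen points are near the same integer, some gap is at most $1/4$, so $\frac12\sum(s_i-1)^2\ge1/4$. Otherwise, an irregular choice has an index $j$ with offsets of opposite signs, which contributes at least $2\eta^2$. Every other index $i$ contributes at least $q_i$. In both cases,
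$$F\ge\frac{N+1}2+(n+1)\eta^2-\lambda\ge F_0+g,$$
because $(N+2)\lambda\le\eta^2$ and $g\le\lambda$. Thus, $\min F\le F_0+g/4$ for a yes instance, and $\min F\ge F_0+g$ for a no instance.

*Step 4: Actual windows.* For a large integer $\Lambda$, let $T=\Lambda(N+1)$. For each of the $m=5n+1$ allowed points $p$, create a window of length $T_c$ whose left endpoint is an integer within distance one of $\Lambda p$.

A policy uses at most $N$ windows. Pad these to exactly $N$, and let $c_i$ be the update time in the $i$th. This gives a feasible choice in (6), and every feasible choice arises in this way.

Both $A$ and $\Lambda^2F$ are integrals, over $0\le s<t\le T$, of functions with values in $[0,1]$. By (1), the two functions agree unless $s$ or $t$ is within $T_c+1$ of some $\Lambda p$. Hence,
$$|A/\Lambda^2-F|\le2m(T_c+1)(N+1)/\Lambda.$$
Choose $\Lambda$ so that this is at most $g/8$, the windows are disjoint and lie in $[0,T]$, and $T_c\le\rho T$. If $\theta$ is a rational within $g/16$ of $F_0+g/2$, then $A^*\le\Lambda^2\theta$ exactly for yes instances.

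The numbers $1/g$ and $\Lambda$ have polynomially many digits, and bisection finds each $h_j$ to the required precision. The reduction therefore takes polynomial time. ∎

We now collect the results for the exponential model. Lemma 2 with $K=d+1$ and Lemma 4 give $P_d(N)=\Theta(N^{1/(d+1)})$ for fixed $d$. Lemma 2 with $K=2d$ shows that a bounded price requires $d=\Omega(\log N)$, and Lemma 4 shows that $d=\lceil\log_2N\rceil$ suffices. The duration $T_c/N$ of [1] remains optimal up to a constant factor, provided that it is used as a cap.

## IV. Linearly Decaying Age Model

If $\rho<1/\beta$, every policy has $a(T)\ge(1-\beta\rho)T$, so all prices are bounded by Lemma 1. In Subsections A and B, we therefore assume $\rho\ge1/\beta$. We call $t-s-\beta U(s,t)$ the *drift* of $[s,t]$. It is additive over adjacent intervals.

For the lower bounds, we build calendars from blocks. A *tooth* of size $x$ is an aging period of length $\alpha x$ followed by an update period of length $x$. It starts and ends at age zero and has area $\alpha\beta x^2/2$. The *block* $(\ell,k)$ consists of $k$ teeth of size $\ell/k$. It has one window, which runs from the start of its first update to its end. The block has length $\beta\ell$, and its window has length in $[\ell,\beta\ell)$. We call the block *tight* if $k=1$.

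Our instances concatenate blocks with at most $N$ teeth in total, and have $T_c=T/\beta$. The teeth then form a feasible policy, so $A^*$ is at most the sum of their areas. Within an initial run of tight blocks, every policy satisfies
$$a(t)\ge t-\beta U(0,t)\ge\beta D(t), \tag{9}$$
where $D(t)$ is the unused window time before $t$.

For the upper bounds, we rescale time, which leaves $\alpha$ unchanged. We choose the unit so that $\max(T,A^*)=N$. By Lemma 1,
$$T\le N,\qquad A^*\le N,\qquad A^*=\Omega(N). \tag{10}$$
We use two observations repeatedly. By (2), removing $x$ units of update time raises the age by at most $\beta x$ at all times. Among $N+r$ non-overlapping periods, the $r$ shortest have total length at most $rT/(N+r)\le r$.

### A. The Price of Few Durations

In the linear model, small rounding losses can accumulate and persist, as the following lemma shows.

**Lemma 6.** *For the linear model with $1/\beta\le\rho<1$ and $1\le d\le N$, we have $P_d(N)=\Theta(N/d)$.*

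**Proof:** For the lower bound, we may assume $d\le N/20$, since $P_d(N)\ge1$. Take the tight blocks $(1+i/N,1)$ for $i=1,\dots,N$, so that $A^*=O(N)$. Consider a policy with $d$ durations. If more than $N/4$ windows are empty, then (9) and Lemma 1 give $A=\Omega(N^2)$.

Otherwise, at most $N/4$ windows contain two or more periods. Among the first $\lfloor N/2\rfloor$ windows, there are then $M\ge N/5$ with at most one period. Group these by the update time that they contain, which gives at most $d+1$ groups. The window lengths are spaced by $1/N$, so a group of $r$ windows leaves at least $r(r-1)/(2N)$ unused. The total unused time is at least
$$\frac M{2N}\Big(\frac M{d+1}-1\Big)=\Omega(N/d).$$
By (9), the age is $\Omega(N/d)$ throughout the remaining blocks. Thus, $A=\Omega(N^2/d)$.

For the upper bound, the case $d=1$ follows from Lemma 1. Let $d\ge2$ and $k=\lfloor d/2\rfloor$, and assume (10). Call a period of $E^*$ *slack* if it contains at least $\beta/\alpha$ time units at age zero.

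Delay the start of each slack period by less than one, so that its length becomes an integer. The age still reaches zero within the period. It therefore changes only inside the period, and by at most $\beta$. Split these periods into back-to-back periods with lengths in $\{1,\dots,k\}$. This adds at most $T/k\le N/k$ periods.

Every other period has length $c_i\le f_i+\beta/\alpha$, where $f_i$ is the time during which the age falls. Since $\sum\alpha f_i^2/2\le A^*$, these periods satisfy $\sum(1+c_i)^2=O(N)$. Shorten each of them to $c_i'=j/(k-j)$, where $j=\lfloor kc_i/(1+c_i)\rfloor$, and delete it if $j=0$. Then
$$c_i-c_i'=(1+c_i)(1+c_i')\Big(\frac{c_i}{1+c_i}-\frac jk\Big)\le\frac{(1+c_i)^2}k.$$
This removes $O(N/k)$ update time. Deleting the shortest periods until at most $N$ remain removes at most $N/k$ more.

The resulting policy is feasible and uses at most $2k-1\le d$ durations. Its total age is at most $A^*+O(N^2/d)$, and (10) completes the proof. ∎

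### B. The Price of Capped Durations

A cap of $2$ is optimal for the calendar in Lemma 6. Next, we construct calendars on which every cap fails.

**Lemma 7.** *For the linear model with $1/\beta\le\rho<1$, we have $P_{\rm cap}(N)=\Omega(\sqrt N)$ if $\alpha\ge1$, and $P_{\rm cap}(N)=\Omega(N/\log^2N)$ if $\alpha<1$.*

**Proof:** Both calendars have $O(n)$ teeth of total area $O(n)$, and end with the block $(n,n)$. We choose $n=\Theta(N)$ so that there are at most $N$ teeth. Then $A^*=O(n)$. Consider a policy with cap $c$.

*Small caps.* If $c<1/\log n$, then $a(T)\ge T-\beta Nc=\Omega(n)$, so $A=\Omega(n^2)$.

*Large caps.* We claim that
$$A=\Omega\big(n\min(c,n)\big). \tag{11}$$
Let $Z$ be the time spent updating at age zero. Since $|E|\le T/\beta$,
$$a(T)=T-\beta|E|+\alpha Z\ge\alpha Z.$$
If $Z\ge n/2$, then (11) follows from Lemma 1. Otherwise, consider the last window, which holds at most $\beta n/c+1$ periods. Apart from the time at age zero, it consists of at most $2\beta n/c+3$ segments on which the age has slope $1$ or $-\alpha$. Their total length is at least $n/2$, and a segment of length $x$ has area at least $\min(1,\alpha)x^2/2$. The Cauchy–Schwarz inequality gives (11).

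The earlier blocks rule out the intermediate caps.

*Case A: $\alpha\ge1$.* Begin with the tight blocks $(\sqrt n/j,1)$ for $j=1,\dots,n$, followed by $n$ tight blocks $(1,1)$. Their total area is $O(n)$.

Let $1/\log n\le c\le\sqrt n/10$. The window of length $\sqrt n/j$ has length in $[5c/4,7c/4]$ when
$$\frac{4\sqrt n}{7c}\le j\le\frac{4\sqrt n}{5c}.$$
For large $n$, this range lies in $[1,n]$, and it contains at least $\sqrt n/(8c)$ integers. Each such window holds at most one period and leaves at least $c/4$ unused. By (9), the age is at least $\beta\sqrt n/32$ throughout the $n$ unit blocks, so $A=\Omega(n^{3/2})$. For $c>\sqrt n/10$, the same bound follows from (11).

*Case B: $\alpha<1$.* Let $\gamma=\sqrt{2/\beta}>1$. For each integer power $\ell$ of $\gamma$ in $[1/\log n,\,n/\log n]$, include a run of $\lceil n/(\ell\log n)\rceil$ consecutive blocks $(\ell,\lceil\ell\rceil)$. This run has at most $(2n/\log n)(1+1/\ell)$ teeth, each of size at most one. Summing over $\ell$ gives $O(n)$ teeth.

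Let $1/\log n\le c\le n/(\gamma^2\log n)$. Some run has $\gamma c\le\ell\le\gamma^2c$. Its windows have length in $(c,2c)$, so each holds at most $c\le\ell/\gamma$ update time. The drift of this run is at least $\beta(1-1/\gamma)n/\log n$. By (2) and Lemma 1, $A=\Omega(n^2/\log^2n)$. Larger caps are covered by (11). ∎

The next lemma shows that both orders are exact. The threshold at $\alpha=1$ arises because periods of a common length may cover barely half of a window. Updating half of the time keeps up with aging exactly when $\alpha\ge1$.

**Lemma 8.** *For the linear model with $\rho<1$, we have $P_{\rm cap}(N)=O(\sqrt N)$ if $\alpha\ge1$, and $P_{\rm cap}(N)=O(N/\log^2N)$ if $\alpha<1$.*

**Proof:** Assume (10), and let $L=\sqrt N$. Call a window *long* if its length is at least $L$, and *short* otherwise. For a cap $c\ge L$, we define the following *slots*:

- each short window that $E^*$ uses;
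- each long window of length below $c$;
- $\lfloor|W|/c\rfloor$ back-to-back intervals of length $c$ in each window $W$ with $|W|\ge c$.

There are at most $N+T/L\le N+L$ slots. Let $\bar a(t)$ be the age when all slots are used. We first construct a feasible capped policy with
$$a(t)\le\bar a(t)+O(c)\quad\text{for all }t. \tag{12}$$

Go through the slots in order, and skip a slot exactly when the age at its start is below $\alpha c$. The age is at most $\beta c$ throughout a skipped slot, and a positive difference $a-\bar a$ cannot grow at other times. Thus, $a\le\bar a+\beta c$.

No time is spent updating at age zero, so the update time is $(T-a(T))/\beta\le T/\beta$. On the other hand, (2) and Lemma 1, applied to $E^*$, give $T-\beta T_c\le\sqrt{2N}$. Delete the shortest periods until at most $N$ remain, and then delete further periods until the budget is met. This removes at most $L+\sqrt{2N}+c$ update time, which proves (12).

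It remains to choose $c$ and bound $\bar a$. The long windows divide the rest of the session into at most $L+1$ *stretches*, which may be empty. Let $x_i\ge0$ be the largest drift, under $E^*$, of a subinterval of stretch $i$. Such a subinterval has length at least $x_i$ and ends at age at least $x_i$, so it has area at least $x_i^2/2$. Hence,
$$\sum_ix_i^2\le2A^*\le2N. \tag{13}$$

From now on, drifts refer to using all slots. The slots cover $E^*$ within the stretches, so every subinterval of stretch $i$ has drift at most $x_i$. A subinterval $I$ of a long window has less than $c$ time outside the slots, so its drift is at most $-\alpha|I|+\beta c$.

*Case A: $\alpha\ge1$.* Choose $c$ uniformly at random from $[L,2L]$. Let $W_i$ be the long window that follows stretch $i$, and let $-\phi_i$ be its drift. Since $\beta\ge2$, we have $\phi_i\ge L$ if $|W_i|<c$ or $|W_i|\ge2c$. In the remaining case, $\phi_i\ge2c-|W_i|>0$. It follows that $\Pr(\phi_i\le y)\le y/L$ for all $y\ge0$, and so
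$$\mathbb E\,(x_i-\phi_i)^+=\int_0^{x_i}\Pr(\phi_i\le y)\,dy\le\frac{x_i^2}{2L}.$$
By (13), some $c$ satisfies $\sum_i(x_i-\phi_i)^+\le\sqrt N$.

In any interval $[s,t]$, pair each complete long window with the part of the preceding stretch that lies in $[s,t]$. What remains is at most one part of a stretch and two parts of long windows. By (2),
$$\bar a(t)\le\sqrt N+\sqrt{2N}+2\beta c=O(\sqrt N).$$
With (12), this gives $A=O(N^{3/2})$.

*Case B: $\alpha<1$.* Let $c_j=L(2\beta/\alpha)^j$, and consider the $J=\Theta(\log N)$ indices $j\ge0$ with $c_j\le N^{3/4}$. A window has *class* $j$ if its length lies in $[c_j,c_{j+1})$. Let $X(s,t)$ be the time in $[s,t]$ that belongs to long windows, and let $X_j(s,t)$ be the time that belongs to windows of class $j$.

Use the cap $c_j$. A long window $W$ outside class $j$ has drift at most $-\alpha|W|/2$, because it either is a slot or satisfies $\beta c_j\le\alpha|W|/2$. A window of class $j$ has drift at most $|W|$. By (13), the stretches contribute at most $\sqrt{2N(L+1)}=O(N^{3/4})$ in total. Allowing for two partial windows, we obtain
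$$\bar a(t)\le B_j(t)+O(N^{3/4}),\qquad B_j(t)=\max_{s\le t}\Big(2X_j(s,t)-\frac\alpha2X(s,t)\Big). \tag{14}$$

Call $j$ *light* if $X_j(0,T)\le2N/J$. At least $J/2$ indices are light. Fix $t$. For each light $j$ with $B_j(t)>0$, let $s_j$ attain the maximum in (14), and put $Y_j=X(s_j,t)$. Then
$$B_j(t)\le2Y_j,\qquad\frac{\alpha Y_j}4\le X_j(s_j,t)\le\frac{2N}J.$$

For any $y>0$, at most $8/\alpha$ of these indices have $Y_j\in(y,2y]$. To see this, take the earliest of their times $s_j$. The interval from that time to $t$ contains at most $2y$ long-window time, and each of their disjoint classes occupies at least $\alpha y/4$ of it.

Summing over the dyadic ranges below $8N/(\alpha J)$ gives $\sum_{j\text{ light}}B_j(t)=O(N/J)$ for every $t$. Therefore, some light $j$ satisfies $\int_0^TB_j(t)\,dt=O(N^2/J^2)$. By (12) and (14), the cap $c_j$ achieves $A=O(N^2/\log^2N)$.

In both cases, dividing by $A^*=\Omega(N)$ completes the proof. ∎

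### C. Hardness without a Duration Constraint

In the linear model, even deciding which windows to attend is hard.

**Lemma 9.** *For the linear model, the problem is NP-hard for every fixed rational $\alpha>0$ and $\rho\in(0,1)$, even if $T_c$ equals the total length of the windows.*

**Proof:** Given distinct positive integers $w_1,\dots,w_n$ and integers $k,B$, it is NP-hard to decide whether exactly $k$ of them sum to $B$. This follows from the NP-completeness of Exact Cover by 3-Sets [12], by reading the incidence vectors of the sets as numbers in base $n+1$.

Adding a large integer $M$ to every $w_j$, and $kM$ to $B$, we may assume that $M\le w_j\le(1+\frac\alpha{2\beta})M$. We may also assume that $B\le\sigma=\sum_jw_j$. Define
$$\ell=16\beta^2\sigma^2,\qquad\tau=\ell+\frac{\ell-\beta B}\alpha,\qquad K=M\Big(\tau-\frac\ell4\Big),\qquad\mu_j=\tau-\frac K{w_j}.$$
Window $j$ has length $w_j$ and midpoint $\mu_j$. There is also a final window $[\ell,\beta\ell/\alpha]$. Let $N=k+1$, let $T_c$ be the total window length, and let $T=\max(\beta\ell/\alpha,T_c/\rho)$.

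Since $\ell\le\tau\le\beta\ell/\alpha$,
$$\mu_j=\frac\ell4+\Big(1-\frac M{w_j}\Big)\Big(\tau-\frac\ell4\Big)\in\Big[\frac\ell4,\frac{3\ell}4\Big],\qquad|\mu_i-\mu_j|\ge\frac K{w_iw_j}\ge\frac\ell{3M}>\sigma\quad(i\ne j).$$
Thus, the windows are disjoint. They all start after time $\beta\sigma$, so the age is positive on $(0,\ell]$. By monotonicity, some optimal policy fills every window that it uses.

An optimal policy must use the final window. A policy that does not use it lowers the age below $t$ by at most $\beta\sigma$ at each time $t$. It thus saves at most $\beta^2\sigma\ell/\alpha$ in area up to time $\beta\ell/\alpha$. Using only the final window saves $\beta\ell^2/(2\alpha^2)$ up to that time, which is more. It also lowers the age by $\beta\ell/\alpha\ge\beta\sigma$ afterwards.

Let $S$ be the set of the other windows used, so that $|S|\le k$, and let $C=\sum_{j\in S}w_j$. The age is $\ell-\beta C$ at time $\ell$, and it reaches zero within the final window. Therefore,
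$$\begin{aligned}A&=\frac{\ell^2}2-\beta\sum_{j\in S}w_j(\ell-\mu_j)+\frac{(\ell-\beta C)^2}{2\alpha}+\frac{(T-\beta\ell/\alpha)^2}2\\&=A_0-\beta\sum_{j\in S}w_j(\tau-\mu_j)+\frac{\beta^2}{2\alpha}(C-B)^2\\&=A_0-\beta K|S|+\frac{\beta^2}{2\alpha}(C-B)^2.\end{aligned}\tag{15}$$
The second line expands the square around $C=B$, and $A_0$ is a rational that does not depend on $S$. Hence, $A^*\le A_0-\beta Kk$ if and only if some $k$ of the numbers sum to $B$. ∎

We now collect the results for the linear model with $1/\beta\le\rho<1$. Equal durations have price $\Theta(N)$, which is the same order as never updating, and a bounded price requires $\Omega(N)$ distinct durations. Capped policies have price $\Theta(\sqrt N)$ when updating is at least as fast as aging, and $\Theta(N/\log^2N)$ when it is slower.

## V. Near-Optimal Policies for Both Models

Lemmas 5 and 9 use numbers of exponential size. In this section, we show that the hardness disappears once a small relative error is allowed.

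**Lemma 10.** *For both models, fixed $\rho<1$ and any $\epsilon\in(0,1)$, a feasible policy with $A\le(1+\epsilon)A^*$ can be found in time polynomial in $N$, $1/\epsilon$ and the input length.*

**Proof:** Rescale time so that $T=1$. This changes $\alpha$ in the exponential model, but no constant below depends on $\alpha$. Let $h$ be the reciprocal of a positive integer. Let $\Gamma$ consist of the multiples of $h$ in $[0,1]$ and the left endpoints of the windows, and let
$$\mathcal D=\{jh:0\le j\le1/h\}\cup\{jh/\alpha:0\le j\le1/h^2\}.$$
A *grid policy* has start times in $\Gamma$ and durations in $\mathcal D$.

Let $f(x,c)$ be the age after an update of length $c$ that starts at age $x\in[0,1]$. Rounding $c\in[0,1]$ down to $c'\in\mathcal D$ changes $c$ by at most $h$. It also changes $f(x,c)$ by at most $h$. Indeed, either $\alpha(c-c')\le h$, or $\alpha c'\ge1/h$ and $f(x,c')\le h$.

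The age at the end of any aging or update period is 1-Lipschitz in the age at its start. The area of the period is Lipschitz in its length and its starting age, with an absolute constant. Hence, errors of $O(h)$ in the length and final age of each period accumulate to $O(Nh)$ in the ages and $O(N^2h)$ in the total age.

Process the periods of $E^*$ from left to right. Slide each to the left until its start lies in $\Gamma$ or it touches the previous period, and merge periods that touch. Each period stays in its window, and each aging period changes in length by at most $h$. Then round the durations down to $\mathcal D$. This gives a feasible grid policy with total age at most $A^*+O(N^2h)$.

We search the grid policies by dynamic programming. A state records the number of periods used, the end time of the last period, the current age and the accumulated area. A transition appends one period that lies in a window. It evaluates the new age and area to within $h$, and rounds them to multiples of $h$ by a fixed rule, keeping the age in $[0,1]$. For each state, we store only a partial policy with the least update time, which is computed exactly.

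The numbers of states and transitions are polynomial in $N$, $1/h$ and the number of windows. We add the final aging period to each stored policy whose update time is at most $T_c$, and return one with the least computed area. The computed and true areas of any grid policy differ by $O(N^2h)$, so the returned policy has $A\le A^*+O(N^2h)$. By Lemma 1, it suffices to take $h=\Theta(\epsilon(1-\rho)^2/N^3)$. ∎

## VI. Numerical Results

We give two examples for the linear model with $\alpha=1$, both of which can be checked by hand.

In the first example, $T=6$, $N=2$, $T_c=3$, and the windows are $[1,2]$ and $[4,6]$. These are two tight blocks, and filling both windows gives $A^*=5$. With equal durations, the best total age is $9$ if only the first window is used, $14$ if only the second is used, and $6$ if both are used. The last value is attained by $[1,2]$ and $[4,5]$. Thus, equal durations already lose 20% with two meetings.

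The second example is a small version of the construction in Lemma 9. We take $T=278$, $N=3$, $T_c=178$, and the windows
$$[56,64],\quad[75.5,84.5],\quad[91,101],\quad[114,126],\quad[139,278].$$
The first four have lengths $8,9,10,12$ and midpoints $240-1440/w_j$. Filling the last window and two others of total length $C$ gives $A=12839+2(C-19)^2$, as in (15). The best pair consists of the windows of lengths $9$ and $10$, which are neither the two earliest nor the two longest.

## VII. Conclusion and Future Directions

We studied soft updates restricted to time windows, with the total update time limited to a fixed fraction of the session. The equal durations of [1] can then lose a polynomial factor, and we found its exact order in both models. Treating the common duration as a cap restores a constant factor for exponential decay. For linear decay with $\rho\ge1/(\alpha+1)$ it does not, and the order of the loss changes at $\alpha=1$. In both models, exact optimization is NP-hard, while near-optimal policies can be computed efficiently.

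Several questions remain. When $d$ grows with $N$, Lemmas 2 and 4 determine the exponential price only up to a factor $O(d^2)$. We do not know whether the linear problem is NP-hard when all windows have the same length. It is also natural to ask what can be guaranteed when the windows are revealed over time.
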